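\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tx}{\tilde x}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ki}{K_\infty}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Linearized Attention Needs Worst-Case Width $\kappa^6$ to Stay in the Kernel Regime, but Far Less to Enter It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
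The width at which a network approaches its Neural Tangent Kernel (NTK) limit determines when kernel-based analyses of that network apply. For a ReLU layer fed by linearized attention, Minoza, Medina and Iba\~nez stated a width requirement $\Omega(\kappa^6n\log n/\eps^2)$, where $\kappa$ is the effective condition number of the Gram matrix of the $n$ inputs. Their argument gives a sufficient condition at initialization, and leaves open both a matching lower bound and the behavior during training. Three thresholds are established here. For their additive error criterion, the threshold is $\kappa^6/\eps^2$ up to one factor of $\log n$, on every dataset. For multiplicative approximation of the whole kernel at initialization, the worst-case threshold is much smaller. Up to logarithms it is $\min\{\kappa^3,\sqrt n\,\kappa^{3/2}\}/\eps^2$ for linearly independent inputs, and $n\min\{\kappa,n/\delta^2\}/(\delta\eps^2)$ for $\delta$-separated inputs of any rank. For gradient flow to follow the NTK predictor at all times, with linearly independent inputs and labels of norm $B\ge\sqrt{1+\log n}$, the worst-case threshold is $\Theta(\kappa^6B^2/\eps^2)$, with no logarithmic gap. The sixth power is therefore a real barrier to lazy training. It is caused by the switching off of the few neurons that distinguish nearby features.
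\end{abstract}

\section{Introduction}
\label{sec:intro}

Wide neural networks can behave like kernel machines. Their tangent kernel starts near a deterministic limit and barely moves during training \citep{jacot,chizat}. This description underlies NTK-based estimates of training data influence \citep{zhang}, so the width at which it becomes accurate for attention models is of direct interest.

Minoza, Medina and Iba\~nez \citep{source} study a two-layer ReLU network applied to the linearized attention features $XX^TX$. They observe that attention replaces the Gram matrix $G$ by $G^3$. Their main theorem states that, for incoherent inputs, NTK convergence requires $m=\Omega(\kappa^6n\log n/\eps^2)$. The proof bounds $\|K_m-\Ki\|$ from above at initialization and compares that bound with the smallest positive eigenvalue of $G^3$. Their appendix acknowledges that this gives only a sufficient width. It lists a matching $\kappa^6$ lower bound and an analysis of training as open problems.

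\textbf{Central question.} \emph{What width is needed to enter the kernel regime, and what width is needed to stay there?} The two answers differ. The ReLU gates undo much of the ill-conditioning that attention creates, which makes entry comparatively cheap. They do so through a small fraction of the neurons, and training can switch those neurons off.

\subsection{Contributions}

\begin{itemize}
\item \emph{The additive criterion, on every dataset}: Theorem~\ref{thm:add} proves the $\kappa^6$ lower bound asked for in \citep{source}, in the error criterion used there. It also removes the factor $n$ and the incoherence assumption from the upper bound.

\item \emph{Entering the kernel regime}: Theorem~\ref{thm:entry} determines, up to logarithms, the worst-case width for $(1-\eps)\Ki\preceq K_m\preceq(1+\eps)\Ki$. For separated inputs of any rank, this width grows only linearly in $\kappa$ and then stops growing.

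\item \emph{Staying in the kernel regime}: Theorem~\ref{thm:train} determines, up to absolute constants, the worst-case width for tracking the NTK predictor on linearly independent inputs. For labels of unit mean square it is $\Theta(\kappa^6n/\eps^2)$. The entire trajectory is thus controlled at a smaller width than \citep{source} uses for time zero. Proposition~\ref{prop:rank} treats training at arbitrary rank.
\end{itemize}

\section{Related Work}
\label{sec:related}

\textbf{Linearized Attention.} The architecture, the identity $\tilde G=G^3$ and the width question are taken from \citep{source}, which is the closest earlier work. Infinite-width limits of parameterized attention are derived in \citep{hron}.

\textbf{The NTK at Initialization.} Lower bounds on the smallest NTK eigenvalue for separated data appear in \citep{oymak,karhadkar}. Song \citep{song} obtained the worst-case order $\theta/\sqrt{\log n}$ for separation $\theta$; see also \citep[Remark 4.7]{becchetti}. Matrix concentration is the usual way to pass to finite width \citep{han,montanari,karhadkar}. The upper bound for separated inputs in Theorem~\ref{thm:entry} combines these tools with an estimate of how far attention can shrink angles. The rest of that theorem needs a weighted eigenvalue bound and matching constructions, which are given here.

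\textbf{Lazy Training.} Let $Z$ be a matrix of unit-norm features, and let $\lambda_0$ be the smallest NTK eigenvalue. Gradient training converges at widths of order $n^6/\lambda_0^4$ \citep{du}, $n^4/\lambda_0^4$ \citep{songyang} and $n\|Z\|^6/\lambda_0^4$ \citep{oymak}. The bound $n^2/\lambda_0^2$ of \citep{munteanu} concerns a network without the factor $m^{-1/2}$. Tight conditions for lazy training of smooth rescaled models are given in \citep{boix}. On the normalized attention features of equicorrelated inputs with $\kappa^3\ge n$, the bound of \citep{oymak} is of order $n^2\kappa^6$ even with the exact $\lambda_0$. The present analysis gives $n\kappa^6$ (Remark~\ref{rmk:scope}) and a matching worst-case lower bound. The scheme of confining each neuron to a small ball is due to Du et al.\ \citep{du}.

\textbf{Random Submatrices.} Random selection followed by Pietsch factorization is the method behind the Kashin--Tzafriri theorem; see Tropp \citep{troppcss}. It is borrowed here to control the gates that change during training.

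\section{Methodology}
\label{sec:method}

\textbf{Motivation.} An operator norm bound compares fluctuations along the top of the spectrum with the eigenvalues at the bottom. Neither a small nor a large operator norm error at initialization settles what happens in training. Additive error, relative error and the distance between trained predictors are therefore treated separately.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. Also $n\ge2$, $\eps\in(0,1/2]$ and $\beta\in(0,1)$. Unmarked norms are Euclidean or operator norms.

\subsection{Linearized Attention Architecture}

Let $X\in\R^{n\times d}$ have unit rows $x_i$, and let $G=XX^T$. Write $\lambda_1$ and $\lambda_+$ for the largest and the smallest positive eigenvalue of $G$, and set $\kappa_d(G)=\lambda_1/\lambda_+$.

\begin{definition}[MLP-Attn \citep{source}]
The \emph{features} are the rows $\tx_i=X^TXx_i$ of $\tilde X=XX^TX$. Their norms are $s_i=\|\tx_i\|$ and their Gram matrix is $H=G^3$. The network outputs are
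\[
f_i(W)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(w_r^T\tx_i),
\]
where $\sigma$ is the ReLU. The initial weights $w_r(0)\sim\mathcal N(0,I)$ and the frozen uniform signs $a_r$ are independent. With the \emph{gates} $D_r=\diag(\one[w_r(0)^T\tx_i>0])$, the kernels are
\[
K_m=\frac1m\sum_{r=1}^mD_rHD_r,\qquad \Ki=\E K_m .
\]
\end{definition}

Nonzero vectors are called \emph{$\delta$-separated} if the sine of the angle between any two of them is at least $\delta$.

\begin{definition}[Data Classes]
Consider datasets of at most $n$ unit inputs, in any dimension, with $\kappa_d(G)\le\kappa$. The class $\mathcal I(n,\kappa)$ consists of those that are linearly independent. The class $\mathcal S(n,\kappa,\delta)$ consists of those that are $\delta$-separated, whatever their rank. For the latter, put
\[
\bar\kappa=\min\{\kappa,\;n/\delta^2\}.
\]
\end{definition}

\subsection{Distance from the Kernel Regime}

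\begin{definition}[Relative Error]
If $\Ki\succ0$, let $\err(K)=\|\Ki^{-1/2}K\Ki^{-1/2}-I\|$. Thus $\err(K)\le\eps$ means $(1-\eps)\Ki\preceq K\preceq(1+\eps)\Ki$.
\end{definition}

Rescaling the features by positive numbers conjugates both kernels by the same diagonal matrix. Hence $\err(K_m)$ is the same with or without row normalization.

\begin{definition}[Gradient Flow and NTK Distance]
For labels $y\in\R^n$, let $f_m(t)=f(W(t))-f(W(0))$ be the centered output, as in \citep{chizat}, and let $e(t)=y-f_m(t)$. A \emph{flow} is a locally absolutely continuous path satisfying
\[
\dot w_r=a_rm^{-1/2}\,\tilde X^TD_r(t)\,e(t)\qquad\text{for almost every }t\ge0 .
\]
Here $D_r(t)$ is diagonal and measurable in $t$. Its $i$-th entry is $1$ if $w_r(t)^T\tx_i>0$, is $0$ if $w_r(t)^T\tx_i<0$, and lies in $[0,1]$ otherwise. Set
\[
K_m(t)=\frac1m\sum_rD_r(t)HD_r(t),\qquad f_{\rm NTK}(t)=(I-\exp(-t\Ki))y,\qquad d_m=\sup_{t\ge0}\|f_m(t)-f_{\rm NTK}(t)\| .
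\]
\end{definition}

Flows exist by the standard theory of differential inclusions \citep{aubin}, and the results below hold for every flow. An absolutely continuous function has derivative zero almost everywhere on its zero set. Consequently, for almost every $t$,
\begin{equation}
\label{eq:flow}
\dot e=-K_m(t)e,\qquad \|\dot W\|_F^2=-\tfrac12\tfrac{d}{dt}\|e\|^2 .
\end{equation}

\section{Theoretical Analysis}
\label{sec:theory}

The mechanism is already visible for two nearby inputs:
\[
\text{input angle }\kappa^{-1/2}\ \xrightarrow{\ \text{attention}\ }\ \text{feature angle }\phi\asymp\kappa^{-3/2}\ \longrightarrow\
\begin{cases}m\asymp\phi^{-1}=\kappa^{3/2}&\text{to enter},\\ m\asymp\phi^{-4}=\kappa^{6}&\text{to stay}.\end{cases}
\]
A fraction of order $\phi$ of the neurons is active on exactly one of the two features. To fit opposite labels, these neurons move a distance of order $1/(\phi\sqrt m)$. They keep their gates only if this distance is below $\phi$.

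The first result concerns the criterion used in \citep{source}.

\begin{theorem}[Additive Error on Every Dataset]
\label{thm:add}
For every $X$ with unit rows and every $m$,
\[
\Pr\Big[\|K_m-\Ki\|\ge\frac{\lambda_1^3}{\sqrt{32m}}\Big]\ge\frac1{24},\qquad
\Pr\Big[\|K_m-\Ki\|>\lambda_1^3\sqrt{\frac{8\log(2n/\beta)}m}\Big]\le\beta .
\]
Hence, for $\|K_m-\Ki\|\le\eps\lambda_+^3$ to hold with probability at least $1-\beta>23/24$, width $\kappa_d(G)^6/(32\eps^2)$ is necessary and width $8\kappa_d(G)^6\log(2n/\beta)/\eps^2$ is sufficient.
\end{theorem}

\emph{Proof outline.} The upper bound is the matrix Hoeffding inequality. For the lower bound, the part of $D_rHD_r$ that is odd in $w_r$ always maps the top eigenvector of $H$ to a vector of norm at least $\lambda_1^3/4$. See Appendix~\ref{app:add}.

The yardstick $\lambda_+^3$ ignores the effect of the gates on $\Ki$. The next lemma accounts for it.

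\begin{lemma}[Limits of Spectral Amplification]
\label{lem:geom}
The feature norms satisfy $1\le s_i\le\lambda_1\le n$.
\begin{enumerate}
\item[(a)] If the inputs are linearly independent, then $\Ki\succeq\frac15\lambda_+^{3/2}\diag(s_i)$.
\item[(b)] If the inputs are $\delta$-separated, then the features are $\max\{\delta/\kappa_d(G),\,\delta^3/(2n)\}$-separated.
\end{enumerate}
\end{lemma}

\emph{Proof outline.} For (a), independent noise is split off from the preactivations, which makes the gates conditionally independent. For (b), any two inputs contribute to $X^TX$ in the direction that separates them. See Appendix~\ref{app:geom}.

\begin{theorem}[Width Needed to Enter the Kernel Regime]
\label{thm:entry}
Let
\[
M=\min\{\kappa^3,\ \sqrt n\,\kappa^{3/2}\}\ \text{ for }\mathcal I(n,\kappa),\qquad M=n\bar\kappa/\delta\ \text{ for }\mathcal S(n,\kappa,\delta).
\]
\begin{enumerate}
\item[(a)] On every dataset in $\mathcal I(n,\kappa)$, width $m\ge CM\eps^{-2}\log(n/\beta)$ gives $\err(K_m)\le\eps$ with probability at least $1-\beta$. The same holds on $\mathcal S(n,\kappa,\delta)$ with an additional factor $\sqrt{\log n}$ in the width.
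\item[(b)] Let $n\ge C$, $\kappa\ge C\log n$ and $\delta\le1/8$. Each class contains a dataset on which $\Pr[\err(K_m)>\eps]\ge c$ at every width $m\le cM\eps^{-2}/\log^2n$.
\end{enumerate}
\end{theorem}

\emph{Proof outline.} Part (a) follows from Lemma~\ref{lem:geom}, Song's eigenvalue bound and the matrix Chernoff inequality. In part (b), attention squeezes $N$ inputs into a cap of radius $\phi$. Roughly a fraction $\phi$ of the neurons cuts the cap, and each of them contributes essentially one direction. See Appendix~\ref{app:entry}.

The main result covers all of training.

\begin{theorem}[Width Needed to Stay in the Kernel Regime]
\label{thm:train}
Let $B\ge1$.
\begin{enumerate}
\item[(a)] Let $X\in\mathcal I(n,\kappa)$ and
\[
m\ \ge\ C\,\frac{\kappa^6B^2+\kappa^{9/2}\log(n/\beta)}{\eps^2}.
\]
With probability at least $1-\beta$, every flow with $\|y\|\le B$ satisfies $\err(K_m(t))\le\eps$ for all $t\ge0$, and $d_m\le\eps\|y\|$.
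\item[(b)] For every $\kappa\ge C$ there are a dataset in $\mathcal I(2,\kappa)$ and labels with $\|y\|=B$ for which the following holds at every width $m$. With probability at least $1/2$, every flow satisfies
\[
d_m\ \ge\ c\,\|y\|\,\min\Big\{1,\ \frac{\kappa^3B}{\sqrt m}\Big\}.
\]
\end{enumerate}
Hence, for $\kappa\ge C$, $\eps\le c$ and $B^2\ge1+\log n$, the least width that guarantees $d_m\le\eps\|y\|$ with probability $3/4$, over $\mathcal I(n,\kappa)$ and $\|y\|\le B$, is $\Theta(\kappa^6B^2/\eps^2)$.
\end{theorem}

\emph{Proof outline.} For (a), the kernel is shown to change by a relative amount $O(\eta)$ under arbitrary displacements of each neuron by $\eta\kappa^{-3/2}$. The flow moves each neuron by $O(\kappa^{3/2}B/\sqrt m)$. For (b), a narrow network cannot fit the labels anywhere within reach of the flow. In a wider network, some of the neurons that separate the two features die, and too few replace them. See Appendices~\ref{app:upper} and~\ref{app:lower}.

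\begin{proposition}[Training at Arbitrary Rank]
\label{prop:rank}
On $\mathcal S(n,\kappa,\delta)$, the conclusion of Theorem~\ref{thm:train}(a) holds whenever
\[
m\ge C\eps^{-4}\,n^3\log^2n\,(\bar\kappa/\delta)^4\,\big(B^2+\log(n/\beta)\big).
\]
Conversely, let $\kappa\ge4$ and $\delta\le c$. There are a dataset in $\mathcal S(4,\kappa,\delta)$ and labels of norm $B$ such that, at every width $m\le cB^2(\min\{\kappa,\delta^{-2}\}/\delta)^4$, with probability at least $3/4$ every flow has $d_m>\|y\|/4$.
\end{proposition}

\emph{Proof outline.} The upper bound is the argument of \citep{du,oymak} combined with Lemma~\ref{lem:geom}(b). The lower bound reuses the narrow-network argument. For fixed $n\ge4$, $\beta$ and $\eps\le1/4$, and $B\ge1$, the two bounds match in $B$, $\kappa$ and $\delta$. See Appendix~\ref{app:rank}.

\begin{remark}[Scope and Generalizations]
\label{rmk:scope}
(1) The proof of Theorem~\ref{thm:train}(a) uses only that $s_i\ge1$, that $0<\lambda_{\min}(H)\le1$, and that $H$ has condition number at most $\kappa^3$. It therefore applies to any independent unit-norm features, with $\kappa^3$ replaced by the condition number of their Gram matrix. The lower bound transfers too, by taking $\phi=\kappa^{-1/2}$ for raw inputs. The threshold without attention is thus $\Theta(\kappa^2B^2/\eps^2)$.
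(2) By homogeneity, initialization with variance $\tau^2$ replaces $B$ by $B/\tau$.
(3) The upper bounds are uniform in $y$. They also cover the uncentered network if $B$ bounds the initial residual.
\end{remark}

\section{Discussion}
\label{sec:discussion}

\textbf{A large condition number is not by itself an obstruction.} Suppose the incoherence assumption $|x_i^Tx_j|\le\mu/\sqrt d$ of \citep{source} holds with $\mu/\sqrt d\le1/2$. Then one may take $\delta=\sqrt3/2$, so $\bar\kappa\le4n/3$. Theorem~\ref{thm:entry} and Proposition~\ref{prop:rank} give widths that are polynomial in $n$ and bounded independently of $\kappa$. Yet $\kappa$ is unbounded on such data: take $G=(1+\rho)I-\rho\one\one^T$ with $d=n\ge4$ and $\rho\uparrow1/(n-1)$. The sixth power holds dataset by dataset for the additive criterion, but only in the worst case for lazy training.

\textbf{Size of the improvement at initialization.} For MNIST, \citep{source} reports $n\approx6\times10^4$ and $\kappa\approx1.2\times10^3$, so $\kappa^6n\approx2\times10^{23}$. The corresponding factor in Theorem~\ref{thm:entry} is $n\kappa/\delta\approx7\times10^7/\delta$. The separation $\delta$ was not measured here.

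\section{Limitations}
\label{sec:limitations}

\textbf{Remaining gaps.} Theorems~\ref{thm:add} and~\ref{thm:entry} leave logarithmic gaps. Proposition~\ref{prop:rank} is not claimed to be sharp in $n$ or $\eps$. Theorem~\ref{thm:train} is sharp for labels constrained in Euclidean norm. For labels in $\{\pm1\}$ it places the threshold between the orders $\kappa^6/\eps^2$ and $\kappa^6n/\eps^2$.

\textbf{Model.} Attention is linear and parameter-free. The training results concern gradient flow on the squared loss, with the features $XX^TX$, evaluated on the training set. They do not describe the Adam experiments of \citep{source}, and no new experiments are reported.

\section{Conclusion}
\label{sec:conclusion}

The width requirement for linearized attention splits into three thresholds. Additive approximation at the scale $\lambda_+^3$ costs $\kappa^6$ on every dataset. Entering the kernel regime costs at most $\kappa^3$ for independent inputs, and is at most linear in $\kappa$ for separated inputs, up to logarithms. Following the NTK predictor throughout training costs $\Theta(\kappa^6B^2/\eps^2)$ in the worst case over independent inputs, compared with $\Theta(\kappa^2B^2/\eps^2)$ without attention.

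\newpage
\appendix
\section*{Supplementary Material}

Complete proofs of the results in Section~\ref{sec:theory} follow.

\textbf{Notation:} $U=\lambda_1^3=\|H\|$, $\ell=\lambda_+^{3/2}$ and $\|\alpha\|_K^2=\alpha^T\Ki\alpha$. Note that $s_i^2\le U$. On $\mathcal I(n,\kappa)$ the eigenvalues of $G$ are positive and average to $1$, so
\begin{equation}
\label{eq:basic}
\ell^2I\preceq H\preceq UI,\qquad \ell\le1,\qquad U\le U/\ell\le U/\ell^2\le\kappa^3 .
\end{equation}
All sufficient widths increase with $n$, so their proofs may assume exactly $n$ inputs. The bound $\Pr[|\xi-a|\le t]\le t$ for a standard Gaussian $\xi$ is used without comment.

\section{Theoretical Proofs and Derivations}

\subsection{Standard Tools}

The first three tools are quoted and the last two are proved.

\textbf{Matrix concentration} \citep[Theorems 1.1 and 1.3]{tropp}. Let $\bar Y$ be the average of $m$ independent copies of an $n\times n$ matrix $Y$ with $0\preceq Y\preceq LI$. Then
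\begin{align}
\Pr[\|\bar Y-\E Y\|>t]&\le2n\exp(-mt^2/(8L^2)),\label{eq:hoef}\\
\Pr[\|\bar Y-I\|>\eps]&\le2n\exp(-m\eps^2/(3L))&&\text{if }\E Y=I,\label{eq:ch1}\\
\Pr[\|\bar Y\|>2\nu]&\le n\exp(-m\nu/(3L))&&\text{if }\E Y\preceq\nu I.\label{eq:ch2}
\end{align}

\textbf{Pietsch factorization} \citep[Theorems 2.2 and 3.1]{troppcss}. For finitely many vectors $b_i$ there are $t_i\ge0$ such that
\begin{equation}
\label{eq:pietsch}
(b_i^Tb_j)_{i,j}\preceq\diag(t_i),\qquad \sum_it_i\le\frac\pi2\sup_{\|v\|\le1}\Big(\sum_i|b_i^Tv|\Big)^2 .
\end{equation}

\textbf{Symmetrization and contraction} \citep[Lemma 6.3 and Theorem 4.12]{lt}. Let $\iota_i$ be independent Bernoulli variables with means $q_i$, and let $\varsigma_i$ be independent uniform signs. Each of the two steps costs a factor $2$ in $L^2$, so
\begin{equation}
\label{eq:contr}
\E\sup_{\|v\|\le1}\Big|\sum_i(\iota_i-q_i)|b_i^Tv|\Big|^2\le16\,\E\Big\|\sum_i\varsigma_i\iota_ib_i\Big\|^2=16\sum_iq_i\|b_i\|^2 .
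\end{equation}

\begin{lemma}[Random Signs]
\label{lem:signs}
For fixed vectors $b_0,\dots,b_m$, the inequality $\|b_0+\sum_{r\ge1}\varsigma_rb_r\|^2\ge\frac12\sum_{r\ge1}\|b_r\|^2$ holds with probability at least $1/24$.
\end{lemma}

\begin{proof}
The sum $V=\sum_{r\ge1}\varsigma_rb_r$ satisfies $\E\|V\|^4\le3(\E\|V\|^2)^2$. By the Paley--Zygmund inequality, $\|V\|^2\ge\frac12\E\|V\|^2$ with probability at least $1/12$. By symmetry, $b_0^TV\ge0$ on at least half of this event.
\end{proof}

\begin{lemma}[Song \citep{song}]
\label{lem:song}
If $n$ features are $\theta$-separated, then $\Ki\succeq c\,\theta(\log n)^{-1/2}\diag(s_i^2)$.
\end{lemma}

\begin{proof}
Rescale to $s_i=1$. With $t=H_{ij}$, the $(i,j)$ entry of $\Ki$ is
\[
\frac t4+\frac{t\arcsin t}{2\pi}=\frac t4+\sum_{k\ge1}c_kt^{2k},\qquad c_k\ge ck^{-3/2}.
\]
All entrywise powers of $H$ are positive semidefinite. For $k\ge\theta^{-2}\log(2n)$, the off-diagonal entries of the $2k$-th power are at most $1/(2n)$, so that power dominates $I/2$. Summing $c_k$ over these $k$ gives the claim.
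\end{proof}

\subsection{Proof of the Additive Bounds (Theorem~\ref{thm:add})}
\label{app:add}

Since $0\preceq D_rHD_r\preceq UI$, the upper bound is \eqref{eq:hoef}.

For the lower bound, put $J_r=2D_r-I$. Replacing $w_r(0)$ by $\varsigma_rw_r(0)$ preserves the law of $K_m$. It turns the $r$-th summand into
\[
\tfrac14(H+J_rHJ_r)+\tfrac14\varsigma_r(J_rH+HJ_r).
\]
Let $u$ be a unit vector with $Hu=Uu$. Given the weights, $(K_m-\Ki)u$ has the form $b_0+\sum_r\varsigma_rb_r$ with $b_r=(UI+H)J_ru/(4m)$. Since $H\succeq0$ and $\|J_ru\|=1$, each $\|b_r\|$ is at least $U/(4m)$. Lemma~\ref{lem:signs} gives $\|(K_m-\Ki)u\|^2\ge U^2/(32m)$ with probability at least $1/24$. \qed

\subsection{Proof of Lemma~\ref{lem:geom}}
\label{app:geom}

Let $S=X^TX$. Then $1\le x_i^TSx_i\le s_i\le\lambda_1\le\tr G=n$.

(a) The preactivation vector $g=\tilde Xw$ of one neuron has law $\mathcal N(0,H)$. It can be represented as
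\begin{equation}
\label{eq:split}
g=g'+\ell\xi,\qquad g'\sim\mathcal N(0,H-\ell^2I),\quad \xi\sim\mathcal N(0,I)\ \text{ independent}.
\end{equation}
Given $g'$, the gates $\chi_i=\one[g_i>0]$ are independent. Two copies of $g_i$ that share $g'$ have correlation $1-\ell^2/s_i^2$. Their signs differ with probability $\arccos(1-\ell^2/s_i^2)/\pi$. Using $\arccos(1-t)\ge\sqrt{2t}$,
\[
\E\operatorname{Var}(\chi_i\mid g')=\frac{\arccos(1-\ell^2/s_i^2)}{2\pi}\ge\frac{\ell}{5s_i}.
\]
Therefore
\begin{equation}
\label{eq:coer}
\|\alpha\|_K^2=\E\Big\|\sum_i\alpha_i\chi_i\tx_i\Big\|^2\ge\sum_i\alpha_i^2s_i^2\,\E\operatorname{Var}(\chi_i\mid g')\ge\frac\ell5\sum_is_i\alpha_i^2 .
\end{equation}

(b) Fix $i\ne j$ and $t\in\R$, and put $v=x_i-tx_j$, so that $\|v\|\ge\delta$. Since $v$ lies in the row space of $X$, $\|Sv\|\ge\lambda_+\delta$. On the span of $x_i$ and $x_j$, the matrix $x_ix_i^T+x_jx_j^T\preceq S$ has smallest eigenvalue $1-|x_i^Tx_j|\ge\delta^2/2$. Hence also $\|Sv\|\ge v^TSv/\|v\|\ge\delta^3/2$. The sine of the angle between $\tx_i$ and $\tx_j$ equals $\min_t\|Sv\|/s_i$, and $s_i\le\lambda_1\le n$. \qed

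\subsection{Proof of the Entry Threshold (Theorem~\ref{thm:entry})}
\label{app:entry}

\begin{proof}[Proof of part (a)]
By \eqref{eq:ch1}, it suffices to find a suitable $L$ with $DHD\preceq L\Ki$ for every diagonal $D$ with entries in $[0,1]$.

On $\mathcal I(n,\kappa)$, let $v$ be a unit vector. The sum $\sum_i(v^T\tx_i)^2/s_i$ is at most $U$, because $s_i\ge1$. It is also at most $\sum_i|v^T\tx_i|\le\sqrt{nU}$. Thus $H\preceq\min\{U,\sqrt{nU}\}\diag(s_i)$, and $DHD$ obeys the same bound. By \eqref{eq:basic} and \eqref{eq:coer}, $L=5M$ works.

On $\mathcal S(n,\kappa,\delta)$, Lemmas~\ref{lem:geom}(b) and~\ref{lem:song} and the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:sep}
\Ki\succeq\gamma\diag(s_i^2),\qquad H\preceq n\diag(s_i^2),\qquad \gamma=\frac{c\,\delta}{\bar\kappa\sqrt{\log n}} .
\end{equation}
Hence $L=n/\gamma$ works.
\end{proof}

Both lower bounds come from the following lemma.

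\begin{lemma}[Clustered Features]
\label{lem:cluster}
There is an absolute $c_0>0$ with the following property. Let $N\ge8$ and $\phi\sqrt{\log N}\le c_0$. Suppose the features $(1,h_1),\dots,(1,h_N)$ are $(\phi/64)$-separated and $\|h_i\|\le\phi$. Then $\Pr[\err(K_m)>\eps]\ge c$ whenever $m\le cN/(\eps^2\phi\log^{3/2}N)$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:song} gives $\Ki\succeq\gamma I$ with $\gamma=c\phi/\sqrt{\log N}$. A neuron with gate vector $\chi$ contributes
\[
DHD=\chi\chi^T+DH'D,
\]
where $H'$ is the Gram matrix of the $h_i$ and $\tr(DH'D)\le N\phi^2$. Say that the neuron \emph{cuts} if $\chi\notin\{0,\one\}$. For $w=(u,v)$, cutting forces $|u|\le\max_i|v^Th_i|$. Its probability is therefore at most
\[
\E\max_i|v^Th_i|\le q:=\phi\sqrt{2\log(2N)}.
\]
Choose $c_0$ so that $q\le1/32$ and $\phi^2\le\gamma/8$.

\emph{Case $m\le N/(8q)$.} With probability at least $1/2$, at most $N/4$ neurons cut. The gate vectors then span at most $N/4+1\le N/2$ dimensions. The compression of $K_m$ to their orthogonal complement has trace at most $N\phi^2$. So $\lambda_{\min}(K_m)\le2\phi^2\le\gamma/4$, and $\err(K_m)\ge3/4$.

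\emph{Case $m>N/(8q)$.} Put $Y=\Ki^{-1/2}DHD\Ki^{-1/2}$ and $Q=\chi^T\Ki^{-1}\chi$. Then $Q\le\|Y\|$ and $Q\le N/\gamma$. From $N=\E\tr Y\le\E Q+N\phi^2/\gamma$ it follows that $\E Q\ge7N/8$.

Let $Q_0=N/(8q)$. Neurons that do not cut contribute at most $1\le N/8$ to $\E Q$, because $\Ki\succeq\Pr[\chi=\one]\,\one\one^T$. Neurons that cut and have $Q<Q_0$ contribute at most $N/8$. The remaining contribution is at least $N/2$, so $\Pr[Q\ge Q_0]\ge\gamma/2$. For an independent copy $Y'$, Markov's inequality gives $\Pr[\tr Y'\le Q_0/2]\ge1-16q\ge1/2$. Hence
\[
\Pr\big[\|Y-Y'\|_F\ge Q_0/2\big]\ge\gamma/4 .
\]

Generate neuron $r$ by drawing an independent pair $(Y_r,Y_r')$ and selecting one member with a sign $\varsigma_r$. The number of $r$ with $\|Y_r-Y_r'\|_F\ge Q_0/2$ is binomial, with mean at least $m\gamma/4\ge cN/\log N\ge c$. By the Paley--Zygmund inequality, this number is at least $m\gamma/8$ with probability at least $c$. On that event, apply Lemma~\ref{lem:signs} in the Frobenius norm with $b_r=(Y_r-Y_r')/(2m)$. With overall probability at least $c$,
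\[
\err(K_m)^2\ge\frac1N\big\|\Ki^{-1/2}K_m\Ki^{-1/2}-I\big\|_F^2\ge\frac{\gamma Q_0^2}{256\,mN}\ge\frac{cN}{m\phi\log^{3/2}N}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
The law of $K_m$ depends only on $H$, and passing to a subset of the features cannot increase $\err(K_m)$. Also, the Gram determinant of $(1,h)$ and $(1,h')$ is at least $\|h-h'\|^2$. Thus
\begin{equation}
\label{eq:wedge}
(1,h)\text{ and }(1,h')\text{ are }\tfrac12\|h-h'\|\text{-separated whenever }\|h\|,\|h'\|\le1 .
\end{equation}

\emph{Independent inputs.} Let $N=\min\{n,\lfloor c_0^2\kappa^3/(2\log n)\rfloor\}$, which is at least $8$. Take $N$ unit inputs with $G$ proportional to $I+\frac{\kappa-1}N\one\one^T$. Their condition number is $\kappa$. The matrix $H$ is proportional to $\one\one^T+\phi^2I$, where $\phi^2=N/(\kappa^3-1)\le c_0^2/\log n$. This is the Gram matrix of vectors $(1,h_i)$ with orthogonal $h_i$ of norm $\phi$. By \eqref{eq:wedge}, Lemma~\ref{lem:cluster} applies. The claim follows from $N/\phi\ge cM/\sqrt{\log n}$.

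\emph{Separated inputs.} Let $\zeta_1,\dots,\zeta_N\in\R^k$ be unit vectors with sum zero and pairwise distances at least $1$. Put $\Sigma=\sum_i\zeta_i\zeta_i^T$. For $t_1=2\delta$ and $t_2\in[4\delta,1]$, take the $2N$ inputs
\begin{equation}
\label{eq:shell}
(1,t\zeta_i)/\sqrt{1+t^2},\qquad i\le N,\quad t\in\{t_1,t_2\}.
\end{equation}
They are $\delta$-separated by \eqref{eq:wedge}. Moreover $X^TX=\diag(pN,\,p'\Sigma)$, where
\[
p=\sum_{j=1,2}\frac1{1+t_j^2}\in[1,2],\qquad p'=\sum_{j=1,2}\frac{t_j^2}{1+t_j^2}\in[t_2^2/2,\,2t_2^2].
\]
The inputs with $t=t_1$ have features $pN(1+t_1^2)^{-1/2}(1,h_i)$, with $h_i=t_1p'\Sigma\zeta_i/(pN)$.

Set $N=2\lfloor n/4\rfloor$. For a large absolute $C_1$ and any integer $k\in[C_1\log n,\,n/C_1]$, the $\zeta_i$ can be chosen with $\frac N{2k}I\preceq\Sigma\preceq\frac{2N}kI$. To see this, take $N/2$ independent uniform vectors in $\{\pm k^{-1/2}\}^k$, together with their negatives. Hoeffding's inequality and a union bound give the distance condition, except with probability $2n^2\exp(-k/8)$. The singular values of an $(N/2)\times k$ random sign matrix lie within $C\sqrt k+t$ of $\sqrt{N/2}$, except with probability $2\exp(-ct^2)$ \citep[Theorem 5.39]{vershynin}. Taking $t=\sqrt k$ gives the bounds on $\Sigma$.

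With this choice, $\kappa_d(G)\le8k/t_2^2$ and $\|h_i\|\le\phi:=8\delta t_2^2/k$. By Lemma~\ref{lem:geom}(b), the features are $(\phi/64)$-separated.

It remains to select $k$ and $t_2$. The value $t_2^{-2}$ ranges over $[1,1/(16\delta^2)]$, which contains $[1,4]$. So $k/t_2^2$ takes every value between $\lceil C_1\log n\rceil$ and $\lfloor n/C_1\rfloor/(16\delta^2)$. Under the hypotheses of the theorem it can be set to $\bar\kappa/(32C_1)$. Then $\kappa_d(G)\le\kappa$, and $\phi=256C_1\delta/\bar\kappa\le c_0/\sqrt{\log N}$. Lemma~\ref{lem:cluster} applies to the features with $t=t_1$, and $N/\phi\ge cM$.
\end{proof}

\subsection{Proof of the Training Upper Bound (Theorem~\ref{thm:train}(a))}
\label{app:upper}

Fix $X\in\mathcal I(n,\kappa)$ and $\eta\in(0,1/2]$, and set
\[
R=\eta\ell/\sqrt U\ \ge\ \eta\kappa^{-3/2}.
\]
For a neuron with preactivations $g$, let $A=\{i:|g_i|\le Rs_i\}$. If the neuron moves by at most $R$, only the gates in $A$ can change. Let $P_A$ be the coordinate projection onto $A$. In the representation \eqref{eq:split}, the indicators $\iota_i=\one[i\in A]$ are independent given $g'$. Their conditional means $q_i$ satisfy
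\begin{equation}
\label{eq:q}
q_i\le Rs_i/\ell,\qquad \E q_i\le R .
\end{equation}

The first lemma handles the part of the kernel change that is quadratic in the gate changes.

\begin{lemma}[Diagonal Domination]
\label{lem:dom}
There is a deterministic map $A\mapsto\Gamma(A)\in[0,2U]^n$ such that $P_AHP_A\preceq\diag\Gamma(A)$ for every $A$, and $\E\,\Gamma_i(A)\le107\eta\ell s_i$ for every $i$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the set of maps into $[0,2U]^n$ with the domination property. It is a nonempty compact convex subset of a finite-dimensional space.

Fix $\alpha\in\R^n$ with nonzero entries, and let $\Phi(A)=\sup_{\|v\|\le1}\sum_{i\in A}|\alpha_i\tx_i^Tv|$. Write $\iota_i=q_i+(\iota_i-q_i)$. Apply the Cauchy--Schwarz inequality to the first part. Apply \eqref{eq:contr} to the second part, conditionally on $g'$. With \eqref{eq:q} and $s_i\le\sqrt U$, this gives
\begin{align*}
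\E\Phi^2&\le2U\sum_i\alpha_i^2\,\E q_i^2+32\sum_i\alpha_i^2s_i^2\,\E q_i\\
&\le\Big(\frac{2UR^2}\ell+32R\sqrt U\Big)\sum_is_i\alpha_i^2\le34\eta\ell\sum_is_i\alpha_i^2 .
\end{align*}

Apply \eqref{eq:pietsch} to $b_i=\alpha_i\tx_i$ for $i\in A$, and put $t_i=0$ for $i\notin A$. Then $P_AHP_A\preceq\diag(t_i/\alpha_i^2)$. Define
\[
\Gamma_i(A)=2\min\{t_i/\alpha_i^2,\ U\}.
\]
To check that $\Gamma\in\mathcal C$, split any vector as $z=z'+z''$, where $z'$ carries the coordinates with $t_i/\alpha_i^2\le U$. Then
\[
z^TP_AHP_Az\le2\sum_i\frac{t_i}{\alpha_i^2}(z_i')^2+2U\|z''\|^2=\sum_i\Gamma_i(A)z_i^2 .
\]
Furthermore, $\sum_i\alpha_i^2\,\E\Gamma_i\le\pi\,\E\Phi^2\le107\eta\ell\sum_is_i\alpha_i^2$.

Thus $\min_{\Gamma\in\mathcal C}\sum_ip_i(\E\Gamma_i-107\eta\ell s_i)\le0$ for every positive probability vector $p$. By continuity, this holds for every probability vector. The minimax theorem provides a single $\Gamma$ that works for all $p$.
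\end{proof}

The second lemma handles the part that is linear in the gate changes.

\begin{lemma}[Energy Near the Gate Boundaries]
\label{lem:trace}
For $\alpha\in\R^n$, let $v=\sum_j\alpha_j\one[g_j>0]\tx_j$. Then
\[
\E\sum_{i\in A}\frac{(\tx_i^Tv)^2}{s_i}\le\frac{12RU}\ell\,\|\alpha\|_K^2 .
\]
\end{lemma}

\begin{proof}
Let $v^{(i)}$ be obtained from $v$ by resampling $\xi_i$. Given $g'$, it is independent of $\iota_i$ and has the law of $v$. Also $|\tx_i^T(v-v^{(i)})|\le|\alpha_i|s_i^2$. By \eqref{eq:q},
\[
\E[\iota_i(\tx_i^Tv)^2]\le\frac{2Rs_i}\ell\,\E(\tx_i^Tv)^2+2R\alpha_i^2s_i^4 .
\]
Divide by $s_i$ and sum over $i$. The first terms add up to at most $(2RU/\ell)\,\E\|v\|^2=(2RU/\ell)\|\alpha\|_K^2$. The second terms add up to at most $2RU\sum_is_i\alpha_i^2$, which is at most $(10RU/\ell)\|\alpha\|_K^2$ by \eqref{eq:coer}.
\end{proof}

\begin{lemma}[Uniform Kernel Stability]
\label{lem:stab}
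Let $m\ge C\kappa^{9/2}\eta^{-2}\log(n/\beta)$, and let $A_r$ be the set $A$ of neuron $r$. With probability at least $1-\beta$,
\[
\err\Big(\frac1m\sum_r(D_r+F_r)H(D_r+F_r)\Big)\le1200\,\eta
\]
for all diagonal matrices $F_r$ with entries in $[-1,1]$ and support in $A_r$.
\end{lemma}

\begin{proof}
Write $v_r=\tilde X^TD_r\alpha$, and consider four events:
\begin{enumerate}
\item[(i)] $\err(K_m)\le\eta$.
\item[(ii)] Each index $i$ belongs to at most $2Rm$ of the sets $A_r$.
\item[(iii)] $\frac1m\sum_r\Gamma_i(A_r)\le214\eta\ell s_i$ for all $i$.
\item[(iv)] $\frac1m\sum_r\sum_{i\in A_r}(\tx_i^Tv_r)^2/s_i\le(24RU/\ell)\|\alpha\|_K^2$ for all $\alpha$.
\end{enumerate}
Event (i) is controlled by Theorem~\ref{thm:entry}(a). The others are controlled by \eqref{eq:ch2}. For (ii), use the matrix $P_A$, with $L=1$ and $\nu=R$. For (iii), use $\diag(\Gamma_i(A)/s_i)$, with $L=2U$ and $\nu=107\eta\ell$. In (iv), each summand is a nonnegative quadratic form in $\alpha$, bounded by
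\[
U\|v_r\|^2\le U^2\|\alpha\|^2\le(5U^2/\ell)\|\alpha\|_K^2 .
\]
After conjugation by $\Ki^{-1/2}$, Lemma~\ref{lem:trace} allows $L=5U^2/\ell$ and $\nu=12RU/\ell$. In all three cases $L/\nu\le\kappa^{9/2}/\eta$, by \eqref{eq:basic}. So each of the four events fails with probability at most $\beta/4$.

Suppose all four hold. Since $F_rHF_r=F_rP_{A_r}HP_{A_r}F_r\preceq\diag\Gamma(A_r)$, event (iii) and \eqref{eq:coer} give
\[
0\preceq\frac1m\sum_rF_rHF_r\preceq1070\,\eta\,\Ki .
\]
By the Cauchy--Schwarz inequality, (ii), (iv) and \eqref{eq:coer},
\begin{align*}
\Big|\frac1m\sum_r\alpha^TF_rHD_r\alpha\Big|&\le\frac1m\sum_r\sum_{i\in A_r}|\alpha_i|\,|\tx_i^Tv_r|\\
&\le\Big(2R\sum_is_i\alpha_i^2\Big)^{1/2}\Big(\frac{24RU}\ell\Big)^{1/2}\|\alpha\|_K\le\sqrt{240}\,\eta\,\|\alpha\|_K^2 .
\end{align*}
The total relative error is at most $(1+2\sqrt{240}+1070)\eta\le1200\eta$.
\end{proof}

\begin{lemma}[From Kernels to Predictors]
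\label{lem:pred}
If $\err(K_m(t))\le\eps$ for almost every $t$, then $d_m\le\eps\|y\|$.
\end{lemma}

\begin{proof}
The difference $u=f_{\rm NTK}-f_m$ satisfies $u(0)=0$ and $\dot u=-\Ki u-(K_m(t)-\Ki)e$. Hence
\[
\tfrac d{dt}\|u\|^2\le-2\|u\|_K^2+2\eps\|u\|_K\|e\|_K\le\tfrac12\eps^2\|e\|_K^2 .
\]
By \eqref{eq:flow} and $\eps\le1/2$, $\|e\|_K^2\le-\frac d{dt}\|e\|^2$. Integration gives $\|u\|^2\le\eps^2\|y\|^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:train}(a)]
Take $\eta=\eps/1200$ and work on the event of Lemma~\ref{lem:stab}. Let $t_*$ be the first time at which some neuron is at distance $R$ from its initial value. For $t\le t_*$, the matrix $F_r=D_r(t)-D_r$ is supported in $A_r$. So $\err(K_m(t))\le\eps$, and $K_m(t)\succeq(\ell/10)I$ by \eqref{eq:coer}.

It follows that $\|e(t)\|\le B\exp(-\ell t/10)$ for $t\le t_*$. Since $\|\dot w_r\|\le\sqrt{U/m}\,\|e\|$,
\[
\|w_r(t)-w_r(0)\|\le\frac{10B\sqrt U}{\ell\sqrt m}\le\frac{10B\kappa^{3/2}}{\sqrt m}<R,
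\]
provided $m>100B^2\kappa^6/\eta^2$. Hence $t_*=\infty$, and Lemma~\ref{lem:pred} completes the proof.
\end{proof}

\subsection{Proof of the Training Lower Bound (Theorem~\ref{thm:train}(b))}
\label{app:lower}

Dividing all features and labels by the same positive number only rescales time, and it preserves $d_m/\|y\|$. It is therefore enough to study
\[
\text{features }z_\pm=(1,\pm\phi)\in\R^2,\qquad\text{labels }y_\pm=\pm b,\qquad \omega:=\frac b{\phi^2\sqrt m}.
\]
Large and bounded $\omega$ are treated separately.

\begin{lemma}[Narrow Networks]
\label{lem:narrow}
Suppose the features include $z_\pm$ with labels $\pm b$, all other labels vanish, and $\Ki\succeq c_1\phi I$. There are $\phi_0>0$ and $\omega_0\ge8$, depending only on $c_1$, with the following property. If $\phi\le\phi_0$ and $\omega\ge\omega_0$, then with probability at least $3/4$ every flow has $d_m>\|y\|/4$.
\end{lemma}

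\begin{proof}
For $w=(u,v)$, let $\psi(w)=\sigma(u+\phi v)-\sigma(u-\phi v)$. This function is $2\phi$-Lipschitz in $v$. For fixed $v$, it takes values between $0$ and $2\phi v$, and it is constant on each of the rays $u\ge\phi|v|$ and $u\le-\phi|v|$. Changing $u$ first and then $v$ gives, for any displacement $\Delta$ and any $\tau>0$,
\begin{align*}
|\psi(w+\Delta)-\psi(w)|&\le2\phi\|\Delta\|+2\phi|v|\,\one\big[|u|\le\phi|v|+\|\Delta\|\big]\\
&\le2\phi\|\Delta\|+2\phi|v|\,\one\big[|u|\le\phi|v|+\tau\sqrt{|v|}\big]+2\phi\|\Delta\|^2/\tau^2 .
\end{align*}
The second step holds because $\|\Delta\|>\tau\sqrt{|v|}$ implies $|v|\le\|\Delta\|^2/\tau^2$.

The middle term has expectation at most $2\phi(\phi+\tau)$. Sum over the neurons and apply Markov's inequality. With probability at least $3/4$, all weights with $\|W-W(0)\|_F\le\rho$ have centered outputs $f_\pm$ satisfying
\begin{equation}
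\label{eq:cap}
|f_+-f_-|\le2\phi\rho+8\phi(\phi+\tau)\sqrt m+\frac{2\phi\rho^2}{\tau^2\sqrt m}.
\end{equation}

Let $T=1/(c_1\phi)$. By \eqref{eq:flow} and the Cauchy--Schwarz inequality, $\|W(T)-W(0)\|_F^2\le T\|y\|^2/2=Tb^2$. Take $\rho^2=Tb^2$ and $\tau=\phi\omega^{2/3}\ge\phi$. The right side of \eqref{eq:cap} is then at most
\[
b\big(2\sqrt{\phi/c_1}+(16+2/c_1)\,\omega^{-1/3}\big),
\]
which is at most $b/2$ for suitable $\phi_0$ and $\omega_0$.

On the other hand, $\|y-f_{\rm NTK}(T)\|\le\exp(-1)\sqrt2\,b$. So the two NTK outputs differ by at least $2b(1-\exp(-1))>b$. Hence $d_m>b/(2\sqrt2)=\|y\|/4$.
\end{proof}

\begin{lemma}[Loss of Separating Neurons]
\label{lem:wide}
Suppose $z_\pm$ are the only features, $b\ge1/3$, and $\omega\le\omega_0$ for some $\omega_0\ge8$. There are $\phi_1,c_2>0$, depending only on $\omega_0$, with the following property. If $\phi\le\phi_1$, then with probability at least $1/2$ every flow has $d_m\ge c_2\omega b$.
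\end{lemma}

\begin{proof}
In this proof $c$ and $C$ may depend on $\omega_0$, and $\phi$ is small in terms of them. Put
\[
T=1/\phi,\qquad h=bT/\sqrt m=\omega\phi\le\omega_0\phi .
\]
For one neuron, write $g_\pm=w_r^Tz_\pm$ for its preactivations and $\chi_\pm$ for its gates. Then
\begin{equation}
\label{eq:g}
\dot g_\pm=a_rm^{-1/2}\big[(1+\phi^2)\chi_\pm e_\pm+(1-\phi^2)\chi_\mp e_\mp\big].
\end{equation}
Write the residuals as $e_\pm=q\pm p$. Then $p(0)=b$, $q(0)=0$ and $p^2+q^2\le b^2$. By \eqref{eq:flow},
\[
\dot p=-k_1p-k_3q,\qquad \dot q=-k_3p-k_2q,
\]
where $k_1(t)$, $k_2(t)$ and $k_3(t)$ are the respective averages over the neurons of
\[
\frac{(\chi_+-\chi_-)^2+\phi^2(\chi_++\chi_-)^2}2,\qquad
\frac{(\chi_++\chi_-)^2+\phi^2(\chi_+-\chi_-)^2}2,\qquad
\frac{(1+\phi^2)(\chi_+^2-\chi_-^2)}2 .
\]
The two initial gates differ with probability $2\arctan(\phi)/\pi$. The initial expectations are therefore
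\begin{equation}
\label{eq:kbar}
\bar k_1=\phi/\pi+O(\phi^2),\qquad\bar k_2=1-O(\phi),\qquad\bar k_3=0 .
\end{equation}
For the NTK predictor, the counterpart of $p(t)$ is $b\exp(-\bar k_1t)$.

\emph{Initialization.} Let $\mathcal D$ be the set of neurons with $a_r=-1$ and $g_-(0)<0<g_+(0)\le h/\omega_0$. For $w=(u,v)$, the conditions on $g_\pm$ hold if $v\in[1,2]$ and $0<u+\phi v\le h/\omega_0$. So a neuron lies in $\mathcal D$ with probability at least $ch$. Note that $mh=b^2/(\omega\phi^3)$ is large, and that $m^{-1/2}\le3\phi h$. By the Markov and Chebyshev inequalities, the following hold together with probability at least $1/2$:
\begin{itemize}
\item $|k_j(0)-\bar k_j|\le C\phi h$ for $j=1,2,3$.
\item For both $t=3h$ and $t=\sqrt\phi\,h$, at most $Ctm$ neurons have $\min_\pm|g_\pm(0)|\le t$.
\item $|\mathcal D|\ge chm$.
\end{itemize}
The rest of the argument is deterministic and takes place on $[0,T]$.

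\emph{Step 1: $q$ stays small.} By \eqref{eq:g}, $|\dot g_\pm|\le3b/\sqrt m$, so every preactivation moves by at most $3h$. At most $Chm$ neurons can change a gate, and hence $|k_j(t)-\bar k_j|\le Ch$. In particular $k_2\ge1/2$ and $|k_3|\le Ch$. The equation for $q$ gives $|q|\le Chb$. Since $k_1\ge0$ and $hT=\omega$, the equation for $p$ gives
\begin{equation}
\label{eq:p}
p(t)\ge b\exp\Big(-\int_0^tk_1\Big)-Ch\omega b .
\end{equation}

\emph{Step 2: few neurons start to separate the features.} A neuron with both preactivations negative does not move. While both are positive, \eqref{eq:g} reads $\dot g_\pm=2a_rm^{-1/2}(q\pm\phi^2p)$. The resulting displacement is at most $C(h+\phi^2)h<\sqrt\phi\,h$. So at most $C\sqrt\phi\,hm$ neurons with equal initial gates change a gate.

The summand of $k_1$ is convex on $[0,1]^2$. Its maximum $(1+\phi^2)/2$ is attained at $(1,0)$ and $(0,1)$. A neuron with unequal initial gates therefore cannot increase its contribution. It follows that
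\begin{equation}
\label{eq:k1}
k_1(t)\le\bar k_1+C\sqrt\phi\,h-\frac1{2m}\,\#\{r\in\mathcal D:\ \chi_+(t)=\chi_-(t)=0\}.
\end{equation}
In particular $k_1\le\phi$. By \eqref{eq:p} and Step 1, $e_+=p+q\ge b/4$ on $[0,T]$.

\emph{Step 3: the neurons in $\mathcal D$ die.} Let $r\in\mathcal D$. While $g_-<0$, equation \eqref{eq:g} gives $\dot g_-\le0$. So $g_-$ stays negative, and $\dot g_+\le-\chi_+h/(4T)$. Hence $g_+\le0$ from time $4T/\omega_0\le T/2$ onward. Where $g_+<0$, the gate $\chi_+$ is zero. Almost everywhere on $\{g_+=0\}$ one has $\dot g_+=0$, which again forces $\chi_+=0$. Both gates thus vanish for almost every $t\in[T/2,T]$.

\emph{Step 4: the network lags.} Integrating \eqref{eq:k1} gives
\[
\int_0^Tk_1\le\bar k_1T+C\sqrt\phi\,\omega-\frac{|\mathcal D|\,T}{4m}\le\bar k_1T-c\omega .
\]
Since $\bar k_1T\le1$, inequality \eqref{eq:p} yields
\[
d_m\ge p(T)-b\exp(-\bar k_1T)\ge\big(c\exp(-1)-Ch\big)\omega b\ge c_2\omega b. \qedhere
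\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:train}(b)]
Take $x_\pm=(\sqrt\kappa,\pm1)/\sqrt{\kappa+1}$, with labels $\pm B/\sqrt2$. Then $X^TX=\frac2{\kappa+1}\diag(\kappa,1)$, so $\kappa_d(G)=\kappa$. The features are $c_\kappa(1,\pm\phi)$, where
\[
\phi=\kappa^{-3/2},\qquad c_\kappa=2\big(\kappa/(\kappa+1)\big)^{3/2}\le2 .
\]
After division by $c_\kappa$, one has $b\ge B/3$ and $\omega\ge\kappa^3B/(3\sqrt m)$. By \eqref{eq:kbar}, $\Ki\succeq(\phi/4)I$ for large $\kappa$. Let $\omega_0$ be given by Lemma~\ref{lem:narrow} with $c_1=1/4$. Apply that lemma if $\omega\ge\omega_0$, and Lemma~\ref{lem:wide} otherwise. In both cases $d_m\ge c\|y\|\min\{1,\omega\}$ with probability at least $1/2$.
\end{proof}

\subsection{Proof of the Arbitrary-Rank Bounds (Proposition~\ref{prop:rank})}
\label{app:rank}

\emph{Upper bound.} Take $\gamma$ from \eqref{eq:sep}. Set $L=n/\gamma$ and $R=\eps^2/(200L)$, and define the sets $A_r$ with this $R$. By \eqref{eq:ch1} and \eqref{eq:ch2}, width $CL\eps^{-2}\log(n/\beta)$ ensures two properties with probability at least $1-\beta$. First, $\err(K_m)\le\eps/2$. Second, each index lies in at most $2Rm$ of the sets $A_r$.

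While all neurons are within distance $R$ of their initial values, \eqref{eq:sep} shows that $F_r=D_r(t)-D_r$ satisfies
\[
\frac1m\sum_rF_rHF_r\preceq2Rn\diag(s_i^2)\preceq(\eps/10)^2\Ki .
\]
Bounding the cross term by the Cauchy--Schwarz inequality gives $\err(K_m(t))\le\eps$. During this period,
\[
\|\dot w_r\|\le\sqrt{L/m}\,\|e\|_K,\qquad -\tfrac d{dt}\|e\|\ge\tfrac12\sqrt\gamma\,\|e\|_K .
\]
Each displacement is therefore at most $2B\sqrt{L/(\gamma m)}$. This is less than $R$ when $m\ge Cn^3B^2/(\gamma\eps)^4$, so the period never ends. Lemma~\ref{lem:pred} gives the bound on $d_m$.

\emph{Lower bound.} Use the inputs \eqref{eq:shell} with $k=1$, $N=2$, $\zeta_i=\pm1$ and $t_2=\max\{2\kappa^{-1/2},4\delta\}$. Then $\kappa_d(G)=p/p'\le4/t_2^2\le\kappa$. The two inputs with $t=t_1$ have features $c'(1,\pm\phi)$, where $c'\in[1,4]$ and
\[
\phi=2\delta p'/p\le4\delta t_2^2\le64\,\delta/\min\{\kappa,\delta^{-2}\}.
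\]
All four features are $(\phi/2)$-separated by Lemma~\ref{lem:geom}(b), so $\Ki\succeq c\phi I$ by Lemma~\ref{lem:song}. Give these two inputs the labels $\pm B/\sqrt2$, and give the other two the label zero. After division by $c'$, Lemma~\ref{lem:narrow} applies whenever $\delta\le c$ and $m\le cB^2/\phi^4$. \qed

\end{document}
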